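\documentclass[runningheads]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\var}{\mathsf{var}}
\newcommand{\size}{\mathsf{size}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\viol}{\mathsf{viol}}
\newcommand{\decDNNF}{\mathsf{dec}\textsf{-}\mathsf{DNNF}}
\newcommand{\kcps}{\mathsf{kcps}}
\newcommand{\UNSAT}{\mathsf{UNSAT}}
\newcommand{\sSAT}{\#\mathsf{SAT}}
\newcommand{\mSAT}{\mathsf{MaxSAT}}
\newcommand{\Zn}{\mathbb{Z}_n}

\begin{document}
\title{Knowledge compilation proofs that MaxSAT resolution and Sherali--Adams cannot simulate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Knowledge compilation proofs and MaxSAT resolution}
\institute{}
\maketitle

\begin{abstract}
  Capelli proposed to certify the optimum of a MaxSAT instance by an annotated
  decision DNNF, and asked how this proof system compares with MaxSAT
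  resolution. We show that the two are exponentially incomparable. The new
  direction is a family of unweighted CNF formulas on $N$ variables, with wide
  clauses, that have polynomial size certificates but need $2^{\Omega(N^{1/3})}$
  steps of MaxSAT resolution. With a smaller exponent, the separation extends to
  Sherali--Adams with arbitrary degree and coefficients, even when it is
  combined with clause learning and an oracle for clausal entailment. In
  contrast, cutting planes polynomially simulates the certificates. For \#SAT,
  we give $5$-CNF formulas with OBDDs of cubic size whose certified decision
  DNNF have size $2^{\Omega(N)}$, even if every entailed clause may be used as
  an annotation.
\end{abstract}

\section{Introduction}
\label{sec:intro}

To certify the optimum of a $\mSAT$ instance, one has to prove that every
assignment falsifies a given number of clauses. The classical calculus for this
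task is $\mSAT$ resolution~\cite{BonetLM07,LarrosaHG08}, which rewrites the
formula, without changing the cost of any assignment, until enough empty clauses
appear. It has since been extended with splitting and negative
weights~\cite{LarrosaR20} and related to the Sherali--Adams hierarchy of linear
programs~\cite{BonetL20,FilmusMSV20}. Branch and bound solvers combine lower
bound computations with clause learning~\cite{LiXCMHH21}.

Capelli~\cite{Capelli19} introduced certificates of another kind. They are
decision DNNF circuits in which each rejecting sink names a violated clause.
They give a proof system $\kcps(\sSAT)$ for model counting and, once a selector
variable is added to each clause, a proof system $\kcps(\mSAT)$. The first has
been followed by the systems MICE~\cite{FichteHR22} and CPOG~\cite{BryantNAH23},
and the relations between these are now
known~\cite{BeyersdorffFHHK24,BeyersdorffHK26}. For the second, Capelli asked for
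a comparison with $\mSAT$ resolution. His lower bounds show that $\kcps(\mSAT)$
can be exponentially weaker. As far as we know, it was open whether it can be
stronger.

The closest result is due to G\"o\"os et al.~\cite{GoosHJMPRT22}, who prove that
Sherali--Adams with unary coefficients, and thus $\mSAT$ resolution, does not
simulate resolution. This does not settle the question. Because of the
selectors, a certificate in $\kcps(\mSAT)$ has to describe the models of
\emph{every subformula} of the input, and a short refutation provides nothing of
the sort. Moreover, their separation disappears when large coefficients are
allowed, since Sherali--Adams then simulates resolution~\cite{AtseriasLN16}.

In this paper, we show that $\kcps(\mSAT)$ can be exponentially stronger than
$\mSAT$ resolution, and that the gap survives in a much more powerful system.
This system learns a sequence of clauses, each justified by a Sherali--Adams
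proof of any degree and with any real coefficients. The proof only has to be
valid on the models of the formula with selectors and of the clauses learned so
far, so all purely clausal reasoning is free. Our main result
(Theorem~\ref{thm:main}) gives formulas on $N$ variables whose certificates are
OBDDs of polynomial size and whose proofs in this system have size
$2^{N^{\Omega(1)}}$. The clauses of these formulas have polynomial width. We also
show that cutting planes, which can learn linear inequalities, polynomially
simulates $\kcps(\mSAT)$.

Capelli also asked for formulas with a small decision DNNF but no small proof in
$\kcps(\sSAT)$. Unsatisfiable formulas that are hard for resolution are such
examples; see~\cite{BeyersdorffFHHK24} for separations of $\kcps(\sSAT)$ from
other systems. That kind of hardness can be moved to an external proof system
for $\UNSAT$, by labeling the sinks with entailed clauses as suggested
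in~\cite{Capelli19}. We prove a strongly exponential gap that holds whatever
external system is used.

Section~\ref{sec:preliminaries} recalls the definitions.
Section~\ref{sec:maxsat} contains the results on $\mSAT$ and
Section~\ref{sec:count} the result on $\sSAT$.

\section{Preliminaries}
\label{sec:preliminaries}

\paragraph{Terms and conical juntas.} A \emph{term} is a possibly empty
conjunction of literals on distinct variables. We identify literals and terms
with their $0/1$-valued indicator functions. A \emph{conical junta} is a linear
combination of terms with nonnegative real coefficients. Logarithms are in base
$2$.

\paragraph{CNF and selectors.} A CNF $F$ is a multiset of nonempty clauses, each
on distinct variables. It has $|F|$ clauses and $\size(F)$ occurrences of
literals. We write $\viol_F(\tau)$ for the number of clauses falsified by $\tau$
and $\opt(F)$ for the minimum of $\viol_F$. Let
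\[\tilde F=\bigwedge_{C\in F}(C\vee\neg s_C),\]
where the $s_C$ are new variables called \emph{selectors}, and let
$\cost=\sum_{C\in F}(1-s_C)$. Then $\opt(F)$ is the minimum of $\cost$ over the
models of $\tilde F$.

\paragraph{$\decDNNF$.} A $\decDNNF$ $D$ is a directed acyclic graph with a single
source, whose sinks are labeled by $0$ or $1$. Every other node has two outgoing
edges. It is either a \emph{decision node}, which tests a variable and has one
edge for each value, or a \emph{$\wedge$-node}. Let $D(\alpha)$ be the part of $D$
reachable from a node $\alpha$ and $\var(\alpha)$ the set of variables tested in
it. No path may test a variable twice, and the successors $\beta,\gamma$ of a
$\wedge$-node must satisfy $\var(\beta)\cap\var(\gamma)=\emptyset$.

A path is \emph{compatible} with an assignment $\tau$ if its decisions agree with
$\tau$. We say that $\tau$ \emph{reaches} $\alpha$ if a compatible path leads from
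the source to $\alpha$. The models of $D$ are the assignments that reach no
$0$-sink. An OBDD is a $\decDNNF$ without $\wedge$-nodes whose paths all respect
one order of the variables.

\paragraph{Certificates.} Following~\cite{Capelli19}, a $\decDNNF$ is
\emph{certified} if each $0$-sink is labeled by a clause. It is \emph{correct} if
every assignment reaching a $0$-sink falsifies its label. Equivalently, every
path from the source to a $0$-sink sets all the literals of the label to $0$. A
certificate for $F$ in $\kcps(\sSAT)$ is a correct certified $\decDNNF$ that
computes $F$ and whose labels are clauses of $F$. A certificate for $F$ in
$\kcps(\mSAT)$ is the same object for $\tilde F$. In polynomial time, one can
check a certificate and extract from it the number of models, respectively
$\opt(F)$.

\paragraph{$\mSAT$ resolution.} We only need the following property of this
system~\cite{BonetLM07}. On a formula with $N$ variables, a step replaces two
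clauses by $O(N)$ clauses and preserves the function $\viol_F$. A proof of
$\opt(F)\geq K$ ends with $K$ empty clauses. The other clauses that remain after
$L$ steps thus give an identity
\begin{equation}
  \label{eq:maxres}
  \viol_F-K=Q,
\end{equation}
where $Q$ is a conical junta with $|F|+O(NL)$ terms. The same is true of the
weighted calculus~\cite{LarrosaHG08} and of its extensions by splitting and by
temporary negative weights~\cite{LarrosaR20}. Identities of the
form~\eqref{eq:maxres} with integer coefficients are the subcube sums of Filmus
et al.~\cite{FilmusMSV20}.

\section{The strength of $\kcps(\mSAT)$}
\label{sec:maxsat}

\subsection{Learning proofs}

We start by defining the system for which we prove the lower bound. We do not
require that its proofs can be checked efficiently.

\begin{definition}
  \label{def:learning}
  Let $K$ be an integer. A \emph{learning proof} of $\opt(F)\geq K$ is a sequence
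  $(t_i,P_i,Q_i)_{1\leq i\leq L}$, where the $t_i$ are terms, $t_L$ is the empty
  term and $P_i,Q_i$ are conical juntas, such that
  \begin{equation}
    \label{eq:step}
    (\cost-K+1)\,P_i=1+Q_i
  \end{equation}
  holds on every model of $\tilde F$ that satisfies $t_i$ and none of
  $t_1,\dots,t_{i-1}$. Its \emph{size} is $L$ plus the total number of terms in
  the $P_i$ and the $Q_i$.
\end{definition}

Step $i$ learns the clause $\neg t_i$, which holds in all models of cost less
than $K$. The system is sound: every model satisfies a first term $t_i$,
and~\eqref{eq:step} then forces its cost to exceed $K-1$. It covers the following
kinds of reasoning.
\begin{itemize}
\item \emph{$\mSAT$ resolution.} On the models of $\tilde F$, the difference
  $\cost-\viol_F$ counts the satisfied clauses $C$ with $s_C=0$. By splitting on
  the first true literal of $C$, we can write it as a sum of $\size(F)$ terms.
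  Hence~\eqref{eq:maxres} gives a proof with $L=1$ and $P_1=1$.
\item \emph{Sherali--Adams.} A refutation of $\tilde F$ together with
  $\cost\leq K-1$ is an identity $(K-1-\cost)P+Q=-1$ modulo the clauses and the
  Boolean axioms, with $P$ and $Q$ conical juntas. This is a proof with $L=1$.
\item \emph{Entailment.} Any clause entailed by $\tilde F$ and by the previously
  learned clauses can be learned with $P_i=Q_i=0$, since the condition is
  vacuous.
\item \emph{Branch and bound with learning.} Closing a branch $t_i$ by one of
  these methods is one step. Later steps may use $\neg t_i$ any number of times.
\end{itemize}

\subsection{Formulas with short certificates}

Our certificates come from dynamic programming. Order the variables of $F$ as
$x_1,\dots,x_N$. Given an assignment $a$ of $x_1,\dots,x_i$, call a clause
\emph{pending} if it has both an assigned and an unassigned variable and is not
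satisfied by $a$. The \emph{width} of the order is the maximum over $i$ of the
number of different sets of pending clauses. The next lemma adapts known
algorithms and compilations based on such
sets~\cite{SaetherTV15,BovaCMS15}.

\begin{lemma}
  \label{lem:obdd}
  If $F$ has $N$ variables and an order of width $w$, then it has a certificate
  in $\kcps(\mSAT)$ which is an OBDD of size $O(w(N+|F|))$.
\end{lemma}
\begin{proof}
  Create a node $(i,\Pi)$ for each set $\Pi$ of pending clauses that occurs after
  $i$ variables. The source is $(0,\emptyset)$ and the $1$-sink is
  $(N,\emptyset)$. The node $(i-1,\Pi)$ tests $x_i$. The set $\Pi$ and the value
  of $x_i$ determine the next pending set $\Pi'$, and also the falsified clauses
  whose last variable is $x_i$. On the way to $(i,\Pi')$, test the selectors of
  these clauses in a fixed order. If $s_C=1$, go to a $0$-sink labeled by
  $C\vee\neg s_C$, and otherwise continue.

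  Every path to this sink falsifies its label. An assignment is rejected exactly
  when a falsified clause has its selector set to $1$, so the OBDD computes
  $\tilde F$. Each variable of $\tilde F$ is tested in at most $2w$ nodes. \qed
\end{proof}

We now define the hard formulas. Let $n\geq64$ be a power of two and let
$k=n/2-1$. The formula will force at least $k$ of the variables $y_1,\dots,y_n$ to
be true. It contains $n$ counters for the $y_j$, and a walk in $\Zn$ selects one
that has to be right.

For each \emph{level} $i\in\{0,\dots,n\}$ and each pair $\{z,z'\}$ of distinct
elements of $\Zn$ of the same parity, there is one variable. We denote its two
literals by $e_i(z,z')$ and $e_i(z',z)$. Let
\[T_{i,z}=\bigwedge_{z'\neq z,\ z'\equiv z \bmod 2}e_i(z,z').\]
We say that $z$ is \emph{active} at level $i$ if $T_{i,z}$ is true. A level thus
consists of two tournaments and the active elements are their sinks, as in the
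sink function of Chattopadhyay, Mande and Sherif~\cite{ChattopadhyayMS20}. At most
one even and one odd element are active at each level.

We also have \emph{shifts} $b_1,\dots,b_n$ and, for each $z\in\Zn$, a
\emph{counter} $c_{z,0},\dots,c_{z,n}$. Each $b_i$ and each $c_{z,j}$ is an element
of $\Zn$ encoded by $\log n$ variables. The \emph{structural clauses} are the
following.
\begin{enumerate}
\item[(S1)] The literals of $T_{0,0}$, as unit clauses.
\item[(S2)] For $1\leq i\leq n$, for $z,\beta\in\Zn$ and for each literal $\ell$ of
  $T_{i,z+\beta}$, the clause $(T_{i-1,z}\wedge b_i=\beta)\rightarrow\ell$.
\item[(S3)] For each $z$, clauses stating that $T_{n,z}$ implies each of the
  constraints
  \[c_{z,0}=0,\qquad c_{z,j}=c_{z,j-1}+y_j\ \ (1\leq j\leq n),\qquad
    c_{z,n}\in\{k,\dots,n-1\}.\]
  We use one clause for each violating assignment of the variables of a
  constraint.
\end{enumerate}
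The formula $F_n$ consists of $n$ copies of each structural clause and of the unit
clauses $\neg y_1,\dots,\neg y_n$. It has $\Theta(n^3)$ variables and $O(n^5)$
clauses, each with $O(n)$ literals.

\begin{lemma}
  \label{lem:upper}
  We have $\opt(F_n)=k$, and $F_n$ has an order of width $n^{O(1)}$.
\end{lemma}
\begin{proof}
  Falsifying a structural clause costs $n>k$. If they are all satisfied, then
  $b_1+\dots+b_i$ is active at level $i$, by induction. Some counter then
  satisfies its constraints, so at least $k$ of the $y_j$ are true. Conversely,
  set all shifts to $0$, let $0$ be the only active element at each level, set
  exactly $k$ of the $y_j$ to $1$ and fill counter $0$ accordingly. This
  falsifies $k$ clauses.

  For the order, first read level $0$, $b_1$, level $1$, \dots, $b_n$, level $n$.
  Inside a level, sort the pairs by their larger element in $\{0,\dots,n-1\}$.
  Then read all the $c_{z,0}$, then $y_1$ and all the $c_{z,1}$, then $y_2$ and
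  all the $c_{z,2}$, and so on.

  Fix a position in this order and assign the variables before it. Call
  $T_{i,z}$ \emph{open} if it has an assigned variable and is not falsified. At
  most three terms are open at each level. Indeed, let $z^*$ be the larger
  element of the last pair read in this level. Only terms with $z\leq z^*$ have
  an assigned variable. All pairs below $z^*$ have been read, so at most one
  $z<z^*$ of each parity has an open term.

  A pending clause is of type (S2) or (S3), and the term $T_{i,z}$ in its premise
  is open. Pending clauses of type (S2) involve at most two shifts $b_i$, whose
  indices depend only on the position. They are determined by the assigned bits
  of these shifts and by the open terms of the levels just before them. Pending
  clauses of type (S3) are determined by the open terms $T_{n,z}$ and, for these
  $z$ and the current index $j$, by the assigned bits of $c_{z,j-1}$, $y_j$ and
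  $c_{z,j}$. In total, $O(\log n)$ bits determine the pending set. \qed
\end{proof}

\subsection{A signed measure of low cost}

The bound $\cost\geq k$ is easy to prove once we know an element that is active
at level $n$. Summing over all elements does not give a proof, because
assignments with two active elements are counted twice. To correct this, one
would like to use the odd element only when no even element is active. The OBDD
can observe this event, but no short term implies it.

The following lemma shows that there is no way around this obstacle. Its proof
plants a second walk which a term cannot tell from the first. Planted paths are
also used by G\"o\"os et al.~\cite{GoosHJMPRT22}, in a reduction from the
approximation of the OR function. Here we exchange the two walks directly.

A \emph{signed measure} is a real function $\nu$ on the models of $\tilde F_n$.
For a function $f$, we write $\nu(f)=\sum_\tau\nu(\tau)f(\tau)$. Let
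$\varepsilon=4\cdot2^{-n/20}$.

\begin{lemma}
  \label{lem:measure}
  There is a signed measure $\nu$ such that $\nu(1)=1$, $\nu(\cost)=k-1$ and
  $\nu(t)\geq-\varepsilon$ for every term $t$ on the variables of $\tilde F_n$.
\end{lemma}
\begin{proof}
  A \emph{walk} is a sequence $\omega=(\omega_0,\dots,\omega_n)$ in $\Zn$ with
  $\omega_0=0$. Given a walk and a set $Y\subseteq\{1,\dots,n\}$, define a random
  assignment $A(\omega,Y)$ as follows.
  \begin{itemize}
  \item Set $b_i=\omega_i-\omega_{i-1}$, and set $y_j=1$ exactly for $j\in Y$.
  \item Make every $T_{i,\omega_i}$ true and write the prefix sums of $y$ in
    counter $\omega_n$.
  \item Set the other variables of $F_n$, which we call \emph{free for $\omega$},
    uniformly and independently.
  \item Set the selector of $\neg y_j$ to $1-y_j$ and all other selectors to $1$.
  \end{itemize}
  For $r\in\{1,\dots,n\}$ and an odd $\delta\in\Zn$, the assignment
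  $B(\omega,r,\delta,Y)$ is defined in the same way, except that we also make
  $T_{i,\omega_i+\delta}$ true for all $i\geq r$ and write the prefix sums of $y$
  in counter $\omega_n+\delta$. Since $\delta$ is odd, this only affects variables
  that are free for $\omega$.

  Choosing all parameters uniformly and independently, we get three
  distributions:
  \[
    \begin{array}{ll}
      \mu_0:\ A(\omega,Y) & \text{ with } |Y|=k,\\
      \mu_1:\ A(\omega,Y) & \text{ with } |Y|=k+1,\\
      \mu_2:\ B(\omega,r,\delta,Y) & \text{ with } |Y|=k+1.
    \end{array}
  \]
  Let $h=n/20$. We claim that every term $t$ satisfies
  \begin{equation}
    \label{eq:three}
    2\mu_0(t)-3\mu_1(t)+2\mu_2(t)\geq-3\cdot2^{-h}.
  \end{equation}

  \emph{Reductions.} Replacing the selectors by their values turns $t$ into $0$
  or into a term on the variables of $F_n$, so we may assume that $t$ is such a
  term. Under $\mu_1$, the shifts are uniform and independent, and $Y$ is a
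  uniform set of size $n/2$. If $t$ has more than $h$ literals on the shifts, or
  more than $h$ positive literals $y_j$, then $\mu_1(t)\leq2^{-h}$ and we are
  done. Assume that neither is the case.

  Let $p(\omega,Y)$ be the probability that $A(\omega,Y)$ satisfies $t$. Call
  $\omega$ \emph{narrow} if $t$ has at most $h$ literals on variables that are
  free for $\omega$. For all other walks, $p(\omega,Y)\leq2^{-h}$. Let $Z$ be the
  set of all $z$ such that $t$ mentions a variable of counter $z$. For uniform
  $\omega$ and uniform $Y$ of size $k+1$, put
  \[
    a=\mathbb{E}\bigl[p(\omega,Y)\,\mathbf{1}_{\omega\text{ narrow},\ \omega_n\notin Z}\bigr],
    \qquad
    a'=\mathbb{E}\bigl[p(\omega,Y)\,\mathbf{1}_{\omega\text{ narrow},\ \omega_n\in Z}\bigr].
  \]
  Then
  \begin{equation}
    \label{eq:mu1}
    \mu_1(t)\leq a+a'+2^{-h}.
  \end{equation}

  \emph{Removing an element of $Y$.} If $\omega_n\notin Z$ and $y_j$ does not occur
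  positively in $t$, then $p(\omega,Y\setminus\{j\})\geq p(\omega,Y)$. The second
  condition fails for at most a fraction $h/(k+1)=1/10$ of the $j\in Y$. Deleting
  a uniform element of $Y$ gives a uniform set of size $k$, and therefore
  \begin{equation}
    \label{eq:mu0}
    \mu_0(t)\geq\tfrac{9}{10}\,a.
  \end{equation}

  \emph{Adding a second walk.} Call $(\omega,r,\delta)$ \emph{clean} if $\omega$ is
  narrow and $t$ mentions no variable of $b_r$, of the terms
  $T_{i,\omega_i+\delta}$ with $i\geq r$, or of counter $\omega_n+\delta$. Fix a
  narrow $\omega$. The condition on $b_r$ excludes at most $h$ of the $n$ values
  of $r$. The other conditions concern free variables, and each free variable is
  involved for at most two of the $n/2$ values of $\delta$. So the triple is clean
  with probability at least $1-h/n-4h/n=3/4$. For a clean triple,
  $B(\omega,r,\delta,Y)$ satisfies $t$ with probability $p(\omega,Y)$. Clean
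  triples thus contribute at least $\frac34(a+a')$ to $\mu_2(t)$.

  \emph{Exchanging the walks.} Let $\sigma(\omega,r,\delta)=(\omega',r,-\delta)$,
  where $\omega'_i=\omega_i$ for $i<r$ and $\omega'_i=\omega_i+\delta$ for
  $i\geq r$. This is an involution on triples. A triple and its image make the
  same terms $T_{i,z}$ true, fill the same two counters, and have the same shifts
  except for $b_r$. Hence, if $(\omega,r,\delta)$ is clean, then
  $B(\omega',r,-\delta,Y)$ also satisfies $t$ with probability $p(\omega,Y)$. If
  moreover $\omega_n\in Z$, then the image is \emph{not} clean, because its second
  counter is $\omega'_n-\delta=\omega_n$. These images have not been counted yet,
  and they contribute at least $\frac34a'$. We obtain
  \begin{equation}
    \label{eq:mu2}
    \mu_2(t)\geq\tfrac34\,a+\tfrac32\,a'.
  \end{equation}
  By~\eqref{eq:mu0} and~\eqref{eq:mu2}, $2\mu_0(t)+2\mu_2(t)\geq3(a+a')$. Together
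  with~\eqref{eq:mu1}, this proves~\eqref{eq:three}.

  \emph{Restricting to models.} A sample of $\mu_0$, $\mu_1$ or $\mu_2$ is a model
  of $\tilde F_n$ unless an element is active that we did not make active. This
  can only happen in a tournament whose variables were all chosen at random.
  There is at most one such tournament per level, so the probability is at most
  $\eta=(n+1)\frac n2\,2^{-(n/2-1)}$. Let $\mu'_i$ be $\mu_i$ conditioned on the
  models of $\tilde F_n$, so that $|\mu'_i(t)-\mu_i(t)|\leq\eta$, and let
  \[\nu=2\mu'_0-3\mu'_1+2\mu'_2.\]
  Then $\nu(1)=1$ and $\nu(\cost)=2k-3(k+1)+2(k+1)=k-1$. Finally,
  $\nu(t)\geq-3\cdot2^{-h}-7\eta\geq-\varepsilon$ since $n\geq64$. \qed
\end{proof}

The error can be removed on any set of terms that is not too large. From now on,
$M=O(n^5)$ denotes the number of variables of $\tilde F_n$.

\begin{corollary}
  \label{cor:repair}
  For every set $U$ of at most $1/(2\varepsilon M)$ terms, there is a signed
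  measure $\nu_U$ such that $\nu_U(1)=1$, $\nu_U(\cost)\leq k-\frac12$ and
  $\nu_U(u)\geq0$ for all $u\in U$.
\end{corollary}
\begin{proof}
  If $u\in U$ and $\nu(u)<0$, then some model satisfies $u$. Add mass
  $\varepsilon$ to one such model. The total added mass $\theta$ is at most
  $1/(2M)$, and the value of $\cost$ increases by at most $\theta M\leq\frac12$.
  Divide the result by $1+\theta$. \qed
\end{proof}

\subsection{Lower bounds}

We can already compare $\kcps(\mSAT)$ with $\mSAT$ resolution.

\begin{theorem}
  \label{thm:maxres}
  The formula $F_n$ has $\Theta(n^3)$ variables and a certificate of size
  $n^{O(1)}$ in $\kcps(\mSAT)$. Every $\mSAT$ resolution proof of
  $\opt(F_n)\geq k$ has $2^{\Omega(n)}$ steps.
\end{theorem}
\begin{proof}
  The certificate is given by Lemmas~\ref{lem:obdd} and~\ref{lem:upper}. As
  observed after Definition~\ref{def:learning}, a proof with $L$ steps gives a
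  conical junta $Q$ with $(L+1)n^{O(1)}$ terms such that $\cost-k=Q$ on the models
  of $\tilde F_n$. Let $U$ be the set of these terms. If
  $|U|\leq1/(2\varepsilon M)$, then
  $0\leq\nu_U(Q)=\nu_U(\cost)-k\leq-\frac12$, which is absurd. \qed
\end{proof}

\begin{corollary}
  Neither of $\kcps(\mSAT)$ and $\mSAT$ resolution polynomially simulates the
  other, and both gaps are exponential in a power of the formula size.
\end{corollary}
\begin{proof}
  One direction is Theorem~\ref{thm:maxres}. For the other,
  Capelli~\cite{Capelli19} gives monotone $2$-CNF of size $O(n)$ whose
  certificates in $\kcps(\mSAT)$ have size $2^{\Omega(n)}$. They are satisfiable,
  so $\mSAT$ resolution needs no step. \qed
\end{proof}

To defeat learning proofs, we take many independent copies of the formula. Let
$d=16M^2n$ and $m=8dM$, and let $G_n$ be the conjunction of $m$ copies of $F_n$ on
disjoint sets of variables. Then $\opt(G_n)=mk$.

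\begin{theorem}
  \label{thm:main}
  The formula $G_n$ has size $n^{O(1)}$ and a certificate in $\kcps(\mSAT)$ which
  is an OBDD of size $n^{O(1)}$. For every integer $K>mk-m/8$, and in particular
  for $K=\opt(G_n)$, every learning proof of $\opt(G_n)\geq K$ has size at least
  $2^{n/20}/n^{O(1)}$.
\end{theorem}
\begin{proof}
  Reading the copies one after the other does not increase the width, so the
  upper bound follows from Lemmas~\ref{lem:obdd} and~\ref{lem:upper}.

  Suppose that there is a learning proof of size
  $S\leq1/(2\varepsilon M(M+1)m)$. In particular, $S<2^n$. The variables of
  $\tilde G_n$ form $m$ \emph{blocks}, one for each copy of $\tilde F_n$. We build
  a restriction $\rho$ that fixes some blocks to models of their copy. Note that
  each literal of a block is falsified by such a model. For $\neg s_C$, satisfy
  $C$ and set only this selector to $1$. For any other literal, make it false and
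  set all selectors to $0$.

  \emph{Removing the terms that meet many blocks.} We use the greedy argument
  of~\cite{CleggEI96,BenSassonW01}. Call a term of the proof \emph{fat} if it is
  not falsified by $\rho$ and mentions at least $d$ unfixed blocks. There are
  $2Mm$ literals. So, if there are fat terms, some literal of an unfixed block
  occurs in at least a fraction $d/(2Mm)=1/(16M^2)$ of them. Fix its block to a
  model that falsifies it. This creates no new fat term. Since
  $2^n e^{-d/(16M^2)}<1$, no fat term remains after at most $d$ rounds.

  \emph{Choosing a step.} Let $i$ be the first index such that some model of
  $\tilde G_n$ extending $\rho$ satisfies $t_i$. It exists since $t_L$ is empty.
  The term $t_i$ mentions fewer than $d$ unfixed blocks. Extend $\rho$ by fixing
  them as in this model. Now at most $2d$ blocks are fixed, and every model
  extending $\rho$ satisfies $t_i$ and none of $t_1,\dots,t_{i-1}$.
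  Thus~\eqref{eq:step} holds on all these models.

  \emph{A product measure.} For a term $u$ of $P_i$ or $Q_i$, let $u_j$ be its part
  in block $j$, seen as a term on the variables of $\tilde F_n$. Let $U$ consist
  of all the $u_j$ and all their nonzero products $u_js$ with a selector $s$.
  Then $|U|\leq Sm(M+1)$, so Corollary~\ref{cor:repair} applies. Let $\lambda$ be
  the product of the point masses given by $\rho$ on the fixed blocks and of
  $\nu_U$ on each unfixed block. It is supported on models extending $\rho$. It
  satisfies $\lambda(1)=1$, and $\lambda(u)\geq0$ for every term $u$ of $P_i$ or
  $Q_i$, since each block contributes a nonnegative factor.

  Let $u$ be a term of $P_i$ that is not falsified by $\rho$, and let $\cost_j$ be
  the cost of block $j$. If $j$ is unfixed and $u$ does not mention it, then
  \[\lambda(u\cdot\cost_j)=\lambda(u)\,\nu_U(\cost)\leq(k-\tfrac12)\lambda(u).\]
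  There are at most $3d$ other blocks, and each satisfies
  $\lambda(u\cdot\cost_j)\leq M\lambda(u)$. This is clear for a fixed block. For
  an unfixed one, it follows from
  \[\nu_U(u_j\cdot\cost)=\sum_s\bigl(\nu_U(u_j)-\nu_U(u_js)\bigr)\leq M\,\nu_U(u_j).\]
  Summing over the blocks gives
  \[\lambda(u\cdot\cost)\leq\bigl(m(k-\tfrac12)+3dM\bigr)\lambda(u)
    =(mk-m/8)\,\lambda(u)\leq(K-1)\,\lambda(u),\]
  where we used that $m/8$ is an integer. If $u$ is falsified by $\rho$, both
  sides are $0$. Therefore $\lambda$ is at most $0$ on the left side
  of~\eqref{eq:step} and at least $1$ on the right side, a contradiction. \qed
\end{proof}

\paragraph{Repeated clauses.} The repetitions in $F_n$ and $G_n$ can be avoided.
Replace each copy of a structural clause $C$ by $C\vee g$ and $C\vee\neg g$, where
$g$ is a new variable. Reading $g$ after the last variable of $C$, and before the
next original variable, at most doubles the width. The lower bounds are
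preserved, since setting $g=0$ and selecting $C\vee\neg g$ gives back the original
formula.

\subsection{Simulations}

Theorem~\ref{thm:main} says that learning clauses is not enough to simulate
$\kcps(\mSAT)$. Learning linear inequalities is. Recall that \emph{cutting planes}
starts from the bounds $0\leq x\leq1$ and from $\sum_{\ell\in C}\ell\geq1$ for each
clause $C$. Its rules are nonnegative linear combination and division with
rounding. The rounding argument below is the usual way of simulating a branching
when coefficients are small; see for instance~\cite{FlemingGIPRTW21}.

\begin{theorem}
  \label{thm:cp}
  A certificate $D$ for $F$ in $\kcps(\mSAT)$ can be turned in polynomial time
  into a cutting planes derivation of $\cost\geq\opt(F)$ from $\tilde F$, with
  polynomially bounded coefficients.
\end{theorem}
\begin{proof}
  For a node $\alpha$, let $A_\alpha$ be the sum of $1-s$ over the selectors
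  $s\in\var(\alpha)$. Let $B_\alpha$ be the sum of $1-\ell$ over the literals $\ell$
  that are set to $1$ by every path from the source to $\alpha$. Let $v_\alpha$ be
  the minimum of $A_\alpha$ over the models of $D(\alpha)$, or $\infty$ if there is
  none. Starting from the sinks, we compute $v_\alpha$ and derive
  \[I(\alpha,v):\quad A_\alpha+vB_\alpha\geq v\]
  for all integers $0\leq v\leq\min(v_\alpha,|F|)$. At the source, $B_\alpha=0$ and
  $v_\alpha=\opt(F)$, which gives the theorem.

  The case $v=0$ follows from the bounds on the variables, and it is the only
  case for a $1$-sink. At a $0$-sink, the label gives $B_\alpha\geq1$ by
  correctness. At a $\wedge$-node with successors $\beta,\gamma$, we have
  $A_\alpha=A_\beta+A_\gamma$ and $v_\alpha=v_\beta+v_\gamma$, and every summand of
  $B_\beta$ or $B_\gamma$ occurs in $B_\alpha$. It suffices to add $I(\beta,v')$ and
  $I(\gamma,v-v')$ for a suitable $v'$.

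  Now let $\alpha$ test $x$, let $v\geq1$ and put $\Lambda=A_\alpha+vB_\alpha$. For
  $\ell\in\{x,\neg x\}$, let $\beta$ be the successor for $\ell=1$. Every summand of
  $B_\beta$ occurs in $B_\alpha+(1-\ell)$. We first derive
  \begin{equation}
    \label{eq:branch}
    \Lambda+v(1-\ell)\geq v.
  \end{equation}
  If $\ell$ is a negated selector, then $v_\beta\geq v-1$ and
  $A_\alpha\geq A_\beta+\ell$, so~\eqref{eq:branch} follows from $I(\beta,v-1)$.
  Otherwise $v_\beta\geq v$ and it follows from $I(\beta,v)$.

  We then derive $\Lambda\geq j$ for $j=1,\dots,v$, starting from $\Lambda\geq0$.
  Add $v-1$ times the inequality $\Lambda\geq j-1$ to~\eqref{eq:branch}, divide by
  $v$ and round. This gives $\Lambda+1-\ell\geq j$. The sum over both literals
  $\ell$ is $2\Lambda\geq2j-1$, which rounds to $\Lambda\geq j$. \qed
\end{proof}

For certificates that come from Lemma~\ref{lem:obdd}, an exponential separation is
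also impossible against sums of squares, or with short clauses.

\begin{proposition}
  \label{prop:sos}
  Let $F$ have $N$ variables and an order of width $w$. Then $\viol_F-\opt(F)$ is
  a sum of at most $2wN$ squares, each the square of a linear combination of at
  most $(|F|+1)^{\log w}$ terms. If the clauses of $F$ have at most $q$ literals,
  it is also a conical junta with $N\cdot2^{\mathrm{poly}(q,\log w)}$ terms.
\end{proposition}
\begin{proof}
  Consider the nodes $(i,\Pi)$ of Lemma~\ref{lem:obdd}. Let $V(i,\Pi)$ be the least
  number of clauses that are falsified on a path from this node to
  $(N,\emptyset)$. Let $R_{i,\Pi}$ be the indicator that $\Pi$ is the pending set
  after $i$ variables. If the literal $\ell$ leads from $(i,\Pi)$ to $(i+1,\Pi')$
  and falsifies $f$ clauses, give the function $\ell R_{i,\Pi}$ the weight
  $f+V(i+1,\Pi')-V(i,\Pi)\geq0$. By telescoping, the weighted sum of these
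  functions is $\viol_F-\opt(F)$. Each of them is $0/1$-valued and so equals its
  own square.

  For a clause $C$ with variables on both sides of position $i$, let $t_C$ be the
  term stating that $C$ is pending. Then $R_{i,\Pi}$ is a product of factors $t_C$
  and $1-t_C$, hence a linear combination of products of the $t_C$. In a nonzero
  product, drop redundant factors until each one has a variable that occurs in no
  other. Take an assignment satisfying the product. Flipping different subsets of
  these private variables gives different pending sets, so at most $\log w$
  factors remain. This proves the first claim.

  For the second, $\ell R_{i,\Pi}$ has degree at most $q\log w+1$. A Boolean
  function has a decision tree of depth polynomial in its
  degree~\cite{NisanS94}, and it is the sum of the terms of the accepting
  leaves. \qed
\end{proof}

\section{The cost of certification for $\sSAT$}
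\label{sec:count}

Capelli~\cite{Capelli19} suggests strengthening $\kcps(\sSAT)$ by allowing as labels
all clauses entailed by the formula, each accompanied by a proof in some system
for $\UNSAT$. We show that the labels can cost an exponential factor even if these
proofs are free.

Let $H$ be a $3$-regular graph on $n$ vertices in which at least $\gamma|W|$ edges
leave every set $W$ of at most $n/2$ vertices. Such graphs exist for a constant
$\gamma>0$ and infinitely many $n$~\cite{HooryLW06}. Give each vertex two
variables. Call the vertex \emph{full} if both are true and \emph{empty} if both
are false. The formula $E_H$ states that no two vertices are full, that no two
vertices are empty, and that every empty vertex has a full neighbor. By
distributivity, it is a $5$-CNF with $2n$ variables and $O(n^2)$ clauses.

\begin{theorem}
  \label{thm:count}
  The formula $E_H$ has an OBDD of size $O(n^3)$. Every correct certified
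  $\decDNNF$ that computes $E_H$, and whose labels are clauses entailed by $E_H$,
  has size $2^{\Omega(n)}$.
\end{theorem}
\begin{proof}
  The OBDD reads the vertices in turn and remembers the full vertex and the empty
  vertex seen so far, if any.

  Let $D$ be a certified $\decDNNF$ as in the statement. We use the following
  fact.
  \begin{quote}
    $(*)$ If $\tau$ reaches $\alpha$ and $x\in\var(\alpha)$, then every path
    compatible with $\tau$ from the source to a node testing $x$ goes through
    $\alpha$.
  \end{quote}
  Indeed, compare this path with a compatible path to $\alpha$. It cannot be a
  proper prefix of the latter, as $x$ would be tested twice on some path. The two
  paths cannot diverge either, as this would happen at a $\wedge$-node with $x$ on
  both sides.

  Call an assignment \emph{neutral} if it has no full and no empty vertex. Every
  neutral $\tau$ is a model. Flipping one true variable, or two false variables,
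  gives a non-model. So all variables but at most one are tested at nodes reached
  by $\tau$. Follow a compatible path from the source, choosing at each
  $\wedge$-node the successor with more variables. Initially
  $|\var(\alpha)|\geq2n-1$. This number is at most halved at a $\wedge$-node and,
  by $(*)$, it drops by at most $2$ at a decision node. Hence $\tau$ reaches a node
  $\alpha$ with $n/2\leq|\var(\alpha)|\leq n$.

  Fix such a node $\alpha$. At most $n/2$ vertices have both variables in
  $\var(\alpha)$, and at least $n/4$ have some variable in it. Choose a set $W$
  that contains the former and is contained in the latter, with
  $n/4\leq|W|\leq n/2$. The edges leaving $W$ contain a matching of size at least
  $\gamma n/20$. For each edge $uv$ of this matching, with $u\in W$, choose a
  variable $x_u\in\var(\alpha)$ of $u$ and a variable $x_v\notin\var(\alpha)$ of $v$.

  We claim that $(x_u,x_v)$ takes at most three values on the neutral assignments
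  that reach $\alpha$. Suppose that one of them, $\tau$, has $x_u=1$ and $x_v=0$.
  Setting $x_u$ to $0$ gives a non-model $\tau'$, which reaches a $0$-sink $\zeta$.
  The path to $\zeta$ must test $x_u$, and it is compatible with $\tau$ up to this
  test. By $(*)$, it goes through $\alpha$.

  The label of $\zeta$ is falsified by $\tau'$. If we now also set $x_v$ to $1$,
  then $u$ is empty and its neighbor $v$ is full, so we get a model of $E_H$. This
  model satisfies the label, which must therefore contain the literal $x_v$. By
  correctness, every path from the source to $\zeta$ sets $x_v$ to $0$. Since
  $x_v\notin\var(\alpha)$, so does every path from the source to $\alpha$. Thus the
  value $(1,1)$ does not occur, which proves the claim.

  In a uniform neutral assignment, the pairs $(x_u,x_v)$ are uniform and
  independent. So $\alpha$ is reached by at most a fraction $(3/4)^{\gamma n/20}$ of
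  the neutral assignments, and $D$ has at least $(4/3)^{\gamma n/20}$ nodes. \qed
\end{proof}

\section{Future work}
\label{sec:conclusion}

Our separation for $\mSAT$ uses wide clauses and does not apply to sums of squares.
Proposition~\ref{prop:sos} shows that both limits are inherent for formulas with an
order of small width. It says nothing about certificates that use $\wedge$-nodes or
choose their order adaptively. We do not know whether such certificates can be
exponentially shorter than $\mSAT$ resolution proofs on $3$-CNF, or than sum of
squares proofs on arbitrary CNF. We also do not know whether the exponent $1/3$
given by Theorem~\ref{thm:maxres} can be improved.

\end{document}
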